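\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cM}{\mathcal M}
\newcommand{\cB}{\mathcal B}
\newcommand{\cH}{\mathcal H}

\title{\Large Exponential Speedups for Robustness Verification of\\ Binarized Neural Networks and for MAX-$k$-SAT}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Introduction}

This paper concerns the time needed to verify a \emph{Binarized Neural Network} (BNN) \cite{bnn} exactly. Goyal and Dutta \cite{GD} show that BNN satisfiability and the existence of a misclassifying non-uniform occlusion are NP-complete. This leaves open whether a verifier must examine essentially all $2^n$ inputs. Running times $2^{(1-\delta)n}$ with constant $\delta>0$ are known for depth-two threshold circuits with $O(n)$ wires \cite{IPS} and for a conjunction of $O(n)$ neurons \cite{ILPS}, and constant-depth majority circuits with $O(n)$ wires reduce to $k$-SAT \cite{ABDN}. However, one fully connected layer of width $n$ already has $n^2$ wires. The algorithms of \cite{ACW,Tamaki,CSS,CTW} for denser circuits save only a factor $2^{o(n)}$.

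We obtain exponential savings for three problems. First, we count the satisfying inputs of any constant-depth network with $O(n)$ neurons in time $2^{(1-\delta)n}$. The wiring and the weights are arbitrary, and up to $n/\log^2n$ of the neurons may threshold a polynomial of constant degree. Second, we decide the robustness of such BNNs under non-uniform occlusion exponentially faster than by enumerating the occluded images. Third, by taking a single polynomial neuron, we show that \textbf{for every $k$, weighted MAX-$k$-SAT can be solved in time $(2-\varepsilon_k)^n$ for some $\varepsilon_k>0$, with no restriction on the number of clauses.} These bounds omit factors polynomial in the input length.

To our knowledge the last statement was open even for unweighted MAX-3-SAT. Such savings were known for $k=2$ with small weights \cite{W05} and for $O(n)$ clauses \cite{DW}. For dense instances, Alman, Chan and Williams \cite{ACW} record the question and achieve $2^{n-n/\operatorname{polylog}n}$ for $k\le4$. For general $k$, the algorithms of \cite{SSTT,BKKLS} take time $2^{n-n^{\Omega(1/k)}}$. Our result refutes, for randomized algorithms, the hypothesis that MAX-3-SAT needs time $2^{(1-o(1))n}$, which has been used as a basis for conditional lower bounds \cite{LVW}. A refutation of the Exponential Time Hypothesis was recently announced \cite{ETH}. We do not use it. A $2^{o(n)}$ bound for 3-SAT does not give our results through the usual reductions, which introduce superlinearly many variables on dense instances.

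We follow the polynomial method \cite{W14,AW15}: approximate the network by a sparse random polynomial, sum out a constant fraction of the variables, and evaluate the result everywhere. The approximation must not lose even a logarithmic factor in the exponent. It has two main steps. One lowers the degree of $Q$ in the function $\exp(2\pi\mathrm iQ)$. It builds on the use of concentration in the non-rigidity results of \cite{AW17,DL}. The other removes a layer of neurons. It uses random Fourier features \cite{RR}, together with a bound on the possible orders of magnitude of the pre-activations, which we prove by the moment method for lacunary series \cite{Rudin}. The algorithms are randomized, use exponential space, and have very small constants $\delta$.

The next section fixes the models and conventions. We then treat the three problems in turn and close with a small example.

\section{Background}

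We write $[E]\in\{0,1\}$ for the truth value of a statement $E$. Logarithms are to base two.

\subsection{Threshold Networks}\label{sec:networks}

Let $\Sigma=\{0,\dots,q-1\}$ with $q\ge2$. A \emph{threshold network} on an input $x\in\Sigma^n$ computes a sequence of Boolean \emph{signals}. The signals of depth $0$ are $[x_j=v]$ for $1\le j\le n$ and $v\in\Sigma\setminus\{0\}$. Every other signal is a \emph{neuron} $[Q\ge0]$, where $Q$ is a multilinear polynomial with rational coefficients in earlier signals. Its depth is one more than the largest depth of a signal in $Q$, or $1$ if $Q$ is constant. Its \emph{degree} is $\deg Q$, and it is \emph{nonlinear} if $\deg Q>1$. One neuron is designated as the output. There is no restriction on fan-in or on connections that skip layers.

Frank and Tardos \cite{FT} give a polynomial-time algorithm that, from $w\in\mathbb Q^N$ and a positive integer $K$, computes $\bar w\in\mathbb Z^N$ with $\|\bar w\|_\infty\le2^{4N^3}K^{N(N+2)}$ such that $w\cdot b$ and $\bar w\cdot b$ are both positive, both zero or both negative for every $b\in\mathbb Z^N$ with $\|b\|_1<K$. Apply this to the coefficient vector of each neuron, with $K=N+1$. For networks with $O(n)$ signals and constant degree, we may then assume that all coefficients are integers of $\poly(n)$ bits.

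\subsection{Binarized Neural Networks (BNNs)}

A BNN is a feedforward network whose hidden neurons output $+1$ when an affine function of the preceding layer is nonnegative, and $-1$ otherwise. Its last layer computes affine scores, and its label is the first class of largest score. The weights are usually $\pm1$, but we allow all rational weights and biases. The substitution $y\mapsto2y-1$ turns the hidden neurons into linear neurons of a threshold network.

\subsection{Occlusion and Robustness}

We consider digital images, whose pixels lie in $\Sigma$; typically $q=256$. A \emph{non-uniform occlusion} places a $w\times h$ window in the image and assigns an arbitrary value in $\Sigma$ to each pixel in the window. The classifier is \emph{robust} on the image if no occlusion changes its label.

\subsection{Phases and Numerical Precision}

Put $\e(t)=\exp(2\pi\mathrm it)$. A \emph{phase of degree $s$} is a function $\e(Q)$, where $Q$ is a real multilinear polynomial of degree at most $s$ in Boolean variables. The \emph{size} of a linear combination $\sum_{l=1}^Nc_lg_l$ is $\max(N,\sum_l|c_l|)$.

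We describe our procedures with exact real numbers. They produce combinations of size $2^{O(n)}$ of functions bounded by $1$. Computing all coefficients, including those inside phases, to within $2^{-n^2}$ therefore changes an output by $2^{-\Omega(n^2)}$. Our random reals are either uniform on $[0,1]$ or have density $(\sin(\pi\omega)/\pi\omega)^2$. The latter can be sampled by rejection from a Cauchy distribution. Both can be generated to polynomially many digits in polynomial time, except with probability $2^{-n^2}$. These errors are absorbed by the error terms $2^{-\delta n}$ below, so the running times hold for bit operations.

\section{Computational Complexity Results}

\subsection{Problem 1: Satisfiability and Counting for Networks of Linear Size}

\begin{definition}[Network Counting]
Given a threshold network on $\Sigma^n$, compute the number of inputs on which its output is $1$. BNN satisfiability asks whether this number is positive when $q=2$ and all neurons are linear.
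\end{definition}

\begin{theorem}\label{thm:main}
For all integers $q\ge2$ and $c,d,r\ge1$ there is $\delta>0$ with the following property. Consider threshold networks on $\Sigma^n$ of depth at most $d$ with at most $cn$ neurons, each of degree at most $r$, of which at most $n/\log^2n$ are nonlinear. A randomized algorithm solves Network Counting for these networks, with probability at least $1-2^{-n}$, in time
\[
q^{(1-\delta)n}\cdot\poly(\text{input length}).
\]
\end{theorem}

Throughout the proof $q,c,d,r$ are fixed. All constants may depend on them, but not on the network. We assume that $n$ is large, since bounded $n$ is handled by enumeration. The number of signals of depth at most $i$ lies between $n$ and $(c+q)n$ for every $i\ge0$.

\subsubsection*{Sparse Approximations and Block Sums}

We work with families of functions $\Sigma^n\to\mathbb C$ whose members are bounded by $1$ and have descriptions of length $\poly(n)$. Two kinds of family are central.
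\begin{itemize}
\item $\cM$ consists of the \emph{monomials} $M_v(x)=\prod_{j:v_j\ne0}[x_j=v_j]$ for $v\in\Sigma^n$.
\item $\Phi(i,s)$ consists of the phases of degree $s$ in the signals of depth at most $i$, viewed as functions of $x$.
\end{itemize}

\begin{definition}[Reduction between Families]
We write $\cF\preceq\cG$ if for every $\varepsilon>0$ there are $\delta>0$ and a randomized algorithm that behaves as follows for all large $n$. Given $f\in\cF$, it runs in time at most $q^n2^{-\delta n}$ and outputs a linear combination $g$ of members of $\cG$, of size at most $2^{\varepsilon n}$, such that
\[
\Pr\bigl[\,|g(x)-f(x)|>2^{-\delta n}\,\bigr]\le2^{-\delta n}\qquad\text{for every }x\in\Sigma^n.
\]
We may always assume that $\varepsilon,\delta\le1/2$.
\end{definition}

\begin{lemma}[Reductions Compose]\label{lem:compose}
If $\cF\preceq\cG$ and $\cG\preceq\cG'$, then $\cF\preceq\cG'$.
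\end{lemma}

\begin{proof}
Given $\varepsilon$, let $\delta_2$ be the constant of the second reduction for $\varepsilon/2$. Then let $\delta_1$ be the constant of the first reduction for $\min(\varepsilon,\delta_2)/2$. Apply the first reduction to $f$, and the second to each resulting term. The size is at most $2^{\varepsilon n}$. At a fixed $x$, the triangle inequality and the union bound show that both the error and the failure probability are at most $2^{-\delta_1n}+2^{-\delta_2n/2}$. The time is at most $q^n\poly(n)$ times the same quantity.
\end{proof}

For $\ell\le n$, the \emph{block sums} of $f$ are the numbers $\sum_{x''\in\Sigma^\ell}f(x',x'')$, one for each $x'\in\Sigma^{n-\ell}$.

\begin{lemma}[Block Sums]\label{lem:sums}
If $\cF\preceq\cM$, there are a constant $\alpha\in(0,1/6]$ and a length $\ell=\ell(n)$ such that all block sums of a given $f\in\cF$ can be computed to within $2^{-\alpha n}$, in time $q^n2^{-\alpha n}$, with total failure probability at most $2^{-n^2}$.
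\end{lemma}

\begin{proof}
Let $\delta$ be the constant of the reduction for $\varepsilon=1/2$, and put $\ell=\lfloor\delta n/(2\log q)\rfloor$. Draw the approximation $g$. A block has at most $2^{\delta n/2}$ points. So each block sum of $g$ is within $2^{-\delta n/2}$ of that of $f$, except with probability $2^{-\delta n/2}$.

Summing a monomial over its last $\ell$ variables gives a power of $q$ times a monomial in the others. Collect the resulting coefficients in an array indexed by $\Sigma^{n-\ell}$. For each coordinate $j$ in turn, add every entry with $v_j=0$ to the $q-1$ entries whose indices differ from it only in coordinate $j$. This is Yates's algorithm, and it leaves the block sums of $g$ in the array.

Repeat $n^3$ times independently, and for each block take the medians of the real and imaginary parts. By a Chernoff bound and a union bound, all estimates are within $2\cdot2^{-\delta n/2}$ except with probability $2^{-n^2}$. The time is $(q^n2^{-\delta n}+2^{n/2}+q^{n-\ell})\poly(n)$. Take $\alpha=\delta/3$.
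\end{proof}

Our goal is now to prove $\Phi(d,1)\preceq\cM$.

\subsubsection*{Lowering the Degree of a Phase}

The function $\e(u_1+\dots+u_m)$ is orthogonal to every character that ignores a coordinate. Nevertheless, outside a set of exponentially small measure, it is close to a short sum of characters that each ignore almost all coordinates.

\begin{lemma}[Characters of Small Support]\label{lem:torus}
For every $\eta>0$ there is $\gamma>0$ such that, for all large $m$, one can compute in time $2^{\eta m}$ a trigonometric polynomial
\[
F(u)=\sum_{\xi\in\mathbb Z^m}c_\xi\,\e(\xi\cdot u)
\]
of size at most $2^{\eta m}$, in which each frequency $\xi$ has at most $\eta m$ nonzero entries, and for which
\[
\Pr_{u}\bigl[\,|F(u)-\e(u_1+\dots+u_m)|>2^{-\gamma m}\,\bigr]\le2^{-\gamma m}.
\]
Here $u$ is uniform on $(\mathbb R/\mathbb Z)^m$.
\end{lemma}

\begin{proof}
Fix a small rational $\kappa>0$ and put $D=\lceil40\kappa m\rceil$. In this proof the constants in $O(\cdot)$ are absolute. Let $\sigma$ be the continuous $1$-periodic function with $\sigma(v)=v$ for $|v|\le\frac12-\kappa$ that is linear on $[\frac12-\kappa,\frac12+\kappa]$. Put $\beta(v)=\e(v-\sigma(v))-1$. Then $\sigma$ has mean zero and $|\sigma|\le\frac12$. Also $|\beta|\le2$, and $\beta$ vanishes outside a set of measure $2\kappa$. Both functions are $O(1/\kappa)$-Lipschitz. We have the factorization
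\begin{equation}\label{eq:factor}
\e\Bigl(\sum_ju_j\Bigr)=\e\Bigl(\sum_j\sigma(u_j)\Bigr)\cdot\prod_j\bigl(1+\beta(u_j)\bigr).
\end{equation}
Truncate both factors at degree $D$:
\[
F_0(u)=\Biggl(\sum_{a=0}^D\frac{\bigl(2\pi\mathrm i\sum_j\sigma(u_j)\bigr)^a}{a!}\Biggr)\Biggl(\sum_{|S|\le D}\ \prod_{j\in S}\beta(u_j)\Biggr).
\]
This is a sum of functions of at most $2D$ coordinates each. So every frequency of $F_0$ has at most $2D$ nonzero entries.

\emph{Accuracy.} By Hoeffding's inequality, except with probability $3\exp(-\kappa^2m/2)$,
\[
\Bigl|\sum_j\sigma(u_j)\Bigr|\le\kappa m\qquad\text{and}\qquad\sum_j|\beta(u_j)|\le5\kappa m.
\]
In that case the part discarded from either factor has modulus at most
\[
\sum_{a>D}\frac{(7\kappa m)^a}{a!}\le\sum_{a>D}\Bigl(\frac{7e\kappa m}{a}\Bigr)^a\le2^{-D}.
\]
Both factors in \eqref{eq:factor} have modulus $1$, so $|F_0(u)-\e(\sum_ju_j)|\le3\cdot2^{-D}$.

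\emph{Size.} Let $w(\xi)=\prod_j(1+|\xi_j|)$ and $\|f\|=\sum_\xi|\widehat f(\xi)|\,w(\xi)^{1/4}$. Since $w(\xi+\xi')\le w(\xi)w(\xi')$, we have $\|fg\|\le\|f\|\|g\|$. For $f\in\{\sigma,\beta\}$, the Cauchy--Schwarz inequality and Parseval's identity for $f'$ give
\[
\|f\|\le2+\Bigl(\sum_{\nu\ne0}\nu^2|\widehat f(\nu)|^2\Bigr)^{1/2}\Bigl(\sum_{\nu\ne0}\frac{(1+|\nu|)^{1/2}}{\nu^2}\Bigr)^{1/2}=O(1/\kappa).
\]
Each factor of $F_0$ therefore has norm at most $\sum_{a\le D}X^a/a!\le(eX/D)^D$, for some $X=O(m/\kappa)$ with $X\ge D$. Hence $\|F_0\|\le A$, where $A=2^{O(\kappa\log(1/\kappa)m)}$.

Put $V=(2^DA)^4$, and let $F$ be the part of the Fourier series of $F_0$ with $w(\xi)\le V$. Then $|F-F_0|\le AV^{-1/4}=2^{-D}$ everywhere, and $\sum|c_\xi|\le A$. Since $\sum_{\nu\ne0}(1+|\nu|)^{-2}<2$, the number of $\xi$ with at most $2D$ nonzero entries and $w(\xi)\le V$ is at most
\[
V^2\sum_{|\operatorname{supp}\xi|\le2D}w(\xi)^{-2}\le V^2\sum_{a\le2D}\binom ma2^a=2^{O(\kappa\log(1/\kappa)m)}.
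\]

\emph{Computation.} These frequencies can be listed by backtracking. The number $\widehat{F_0}(\xi)$ is the sum, over $a,b\le D$, of the coefficient of $\lambda^a\mu^b$ in the power series
\[
\prod_{j=1}^m\int_0^1\e(\lambda\sigma(v))\,(1+\mu\beta(v))\,\e(-\xi_jv)\,dv.
\]
As $\sigma$ is piecewise linear, the coefficients of each factor are integrals of polynomials times exponentials, and have closed forms. Thus each $c_\xi$ takes polynomial time.

Choose $\kappa$ small enough in terms of $\eta$, and take $\gamma=\kappa^2/2$.
\end{proof}

\begin{lemma}[Degree Reduction]\label{lem:degree}
For every $s\ge1$ and $\eta>0$ there is $\gamma>0$ such that the following holds for large $m$. Given a phase $\e(Q)$ of degree $s$ on $\{0,1\}^m$, one can sample in time $2^{\eta m}$ a combination
\[
G(y)=\sum_lc_l\,[y_{S_l}=a_l]\,\e(P_l(y))
\]
of size at most $2^{\eta m}$, with $|S_l|\le\eta m$ and $\deg P_l\le s-1$, such that for every $y$,
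\[
\Pr\bigl[\,|G(y)-\e(Q(y))|>2^{-\gamma m}\,\bigr]\le2^{-\gamma m}.
\]
\end{lemma}

\begin{proof}
Group the monomials of $Q$ by their first variable, so that $Q=Q(0)+\sum_jy_jQ_j$ with $\deg Q_j\le s-1$. Take $F$ from Lemma~\ref{lem:torus} with parameter $\eta/3$. Draw $\rho$ uniformly from $[0,1]^m$, and set
\[
u_j=\rho_j+y_jQ_j(y),\qquad G(y)=\e\Bigl(Q(0)-\sum_j\rho_j\Bigr)F(u).
\]
For each fixed $y$, the point $u$ is uniform modulo $1$. Replacing $F(u)$ by $\e(\sum_ju_j)$ in $G$ gives exactly $\e(Q(y))$. This proves the error bound. For a frequency $\xi$ with support $S$,
\[
\e(\xi\cdot u)=\e(\xi\cdot\rho)\sum_{a\in\{0,1\}^S}[y_S=a]\;\e\Bigl(\sum_{j\in S}\xi_ja_jQ_j(y)\Bigr).
\]
The phases on the right have degree $s-1$, and this expansion multiplies the size by at most $2^{\eta m/3}$.
\end{proof}

\begin{lemma}[Reductions within a Layer]\label{lem:within}
We have $\Phi(0,1)\preceq\cM$, and $\Phi(i,s)\preceq\Phi(i,s-1)$ for $s\ge2$.
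\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:degree} to the signals of depth at most $i$, with $\eta=\varepsilon/(2(c+q))$. If $s\ge2$, substitute
\[
[y_S=a]=2^{-|S|}\sum_{b\in\{0,1\}^S}\e\bigl(b\cdot(y_S-a)/2\bigr).
\]
Every term is then a phase of degree $s-1$. If $i=0$ and $s=1$, the phases $\e(P_l)$ are constants. Expand $[y_S=a]$, a product of factors $y_j$ and $1-y_j$, into at most $2^{|S|}$ signed products of depth-$0$ signals. Each product is zero or belongs to $\cM$. In both cases the size is at most $2^{2\eta m}\le2^{\varepsilon n}$ and the time is $2^{\varepsilon n}\poly(n)$.
\end{proof}

\subsubsection*{Counting the Scales of Pre-Activations}

To express neurons through phases, we will split each pre-activation according to its order of magnitude. Even with weights $\pm1$, one neuron has about $\log n$ possible orders of magnitude. For $k=\Omega(n)$ neurons, the resulting bound $(\log n)^k$ exceeds the number of inputs. The next lemma shows that few of the combinations occur.

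\begin{lemma}[Few Scale Patterns]\label{lem:patterns}
Let $L_1,\dots,L_k$ be real affine functions on $\{0,1\}^m$, and let $K\ge1$ be an integer. The number of vectors $h\in\{\pm2^b:b\in\mathbb Z\}^k$ for which some $y\in\{0,1\}^m$ satisfies $L_j(y)/h_j\in(\frac12,2)$ for all $j$ is at most
\[
(16K^2)^k\,(K+1)^{m/K}.
\]
\end{lemma}

\begin{proof}
If no $L_j(y)$ is zero, call $(\lfloor\log|L_j(y)|\rfloor)_{j\le k}$ the \emph{type} of $y$. Each type accounts for at most $4^k$ vectors $h$. Let $Y$ contain one point of each type that occurs. For $Z\subseteq Y$ put $f_Z(\theta)=\sum_{y\in Z}\e(\theta\cdot y)$. Norms and integrals below are over $\theta\in[0,1]^m$. Set $p=2K$ and $g=\lceil\log(4K)\rceil\le2K$.

Fix $j$ and $Z$, and let $Z_b$ consist of the points of $Z$ whose type has $j$th entry $b$. We claim that
\begin{equation}\label{eq:decouple}
\|f_Z\|_p^2\le pg\sum_b\|f_{Z_b}\|_p^2.
\end{equation}
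Fix a residue class of $b$ modulo $g$, and add its nonzero functions $f_{Z_b}$ in increasing order of $b$. Let $F$ be a nonempty partial sum and $f=f_{Z_b}$ the next summand. Then
\begin{equation}\label{eq:orth}
\int fF^{K-1}\overline F^{\,K}=0.
\end{equation}
Indeed, a nonzero contribution requires an equation
\[
y+y^1+\dots+y^{K-1}=z^1+\dots+z^K
\]
with $y\in Z_b$ and all other points in earlier sets. Both sides have $K$ terms, so the values of the affine function $L_j$ satisfy the same equation. This is impossible, since $|L_j(y)|\ge2^b$ while each of the other $2K-1$ values has modulus less than $2^{b-g+1}\le2^b/(2K)$.

We now use the standard smoothness argument for $L^p$, as in martingale inequalities \cite{RX}. For real $\tau$ put $I(\tau)=\int|F+\tau f|^p$ and $\varphi=I^{2/p}$. We have $I>0$ because $F$ and $f$ have disjoint frequencies, and $\varphi'(0)=0$ by \eqref{eq:orth}. By H\"older's inequality,
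\[
I''\le p(p-1)\int|F+\tau f|^{p-2}|f|^2\le p(p-1)\,I^{1-2/p}\,\|f\|_p^2.
\]
Since $2/p\le1$, we get $\varphi''\le\frac2pI^{2/p-1}I''\le2(p-1)\|f\|_p^2$. Hence
\[
\|F+f\|_p^2\le\|F\|_p^2+(p-1)\|f\|_p^2.
\]
By induction, the squared norm of the sum over one residue class is at most $p$ times the sum of the squared norms of its terms. Combining the $g$ classes by the triangle and Cauchy--Schwarz inequalities proves \eqref{eq:decouple}.

Apply \eqref{eq:decouple} for $j=1,\dots,k$ in turn. This splits $Y$ into single points, so $\|f_Y\|_p^2\le(4K^2)^k|Y|$. On the other hand, the Fourier coefficients of $f_Y^K$ sum to $|Y|^K$ and are supported on $\{0,\dots,K\}^m$. By Parseval and Cauchy--Schwarz,
\[
\|f_Y\|_p^{2K}=\|f_Y^K\|_2^2\ge|Y|^{2K}(K+1)^{-m}.
\]
The two estimates give $|Y|\le(4K^2)^k(K+1)^{m/K}$.
\end{proof}

\subsubsection*{Removing a Layer}

Lemma~\ref{lem:patterns} does not say which patterns occur. We find them by using the algorithm already constructed for the lower layers.

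\begin{lemma}[Layer Removal]\label{lem:layer}
Let $i\ge1$. If $\Phi(i-1,r)\preceq\cM$, then $\Phi(i,1)\preceq\cM$.
\end{lemma}

\begin{proof}
Write each signal $y_j$ of depth at most $i$ as $[R_j>0]$. For a neuron $[Q\ge0]$ of depth $i$ take $R_j=2Q+1$, and for a signal of smaller depth take $R_j=2y_j-1$. Each $R_j$ is a polynomial of degree at most $r$ in the signals of depth at most $i-1$. Its values are odd integers, so $1\le|R_j|\le2^B$ for some $B=\poly(n)$. Let $\cH=\{\pm2^b:0\le b\le B\}$.

\textbf{Step 1: A partition of unity.} Put $\Lambda(z)=\max(0,1-|z|)$ and
\[
\psi(z)=\Lambda(2z-2)+\tfrac12\Lambda(2z-3).
\]
Thus $\psi(z)$ equals $2z-1$ on $[\frac12,1]$, equals $2-z$ on $[1,2]$, and vanishes elsewhere. If $1\le|z|\le2^B$, the numbers $\psi(z/h)$ for $h\in\cH$ sum to $1$. At most two are nonzero, and for these $h$ has the sign of $z$. For a set $S$ of signals of depth at most $i$ and a \emph{pattern} $h\in\cH^S$, define
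\[
\psi_{S,h}=\prod_{j\in S}\tfrac23\,\psi(R_j/h_j).
\]
Let $\cB$ be the family of all these functions of $x$, with no bound on $|S|$. For $a\in\{0,1\}^S$ we have the identity
\begin{equation}\label{eq:unity}
[y_S=a]=(3/2)^{|S|}\sum_{\substack{h\in\cH^S\\ [h_j>0]=a_j\text{ for all }j\in S}}\psi_{S,h}.
\end{equation}

\textbf{Step 2: $\cB\preceq\cM$.} If $\omega$ has density $(\sin(\pi\omega)/\pi\omega)^2$, then $\mathbb E\,\e(\omega z)=\Lambda(z)$. Let $\tau$ equal $2$ with probability $2/3$ and $3$ otherwise. For independent copies $\omega_j,\tau_j$,
\[
\psi_{S,h}=\mathbb E\;\e\Bigl(\sum_{j\in S}\omega_j\,(2R_j/h_j-\tau_j)\Bigr).
\]
The random phase belongs to $\Phi(i-1,r)$. By Chebyshev's inequality, the average of $\lfloor2^{\varepsilon n}\rfloor$ independent samples is within $2^{-\varepsilon n/4}$ of $\psi_{S,h}(x)$ at any fixed $x$, except with probability $2\cdot2^{-\varepsilon n/2}$. So $\cB\preceq\Phi(i-1,r)$, and Lemma~\ref{lem:compose} gives $\cB\preceq\cM$. Let $\alpha$ be the constant that Lemma~\ref{lem:sums} provides for $\cB$. It remains to prove $\Phi(i,1)\preceq\cB$.

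\textbf{Step 3: Choice of constants.} Given $\varepsilon$, put $\eta=\min(\varepsilon,\alpha)/10$. Say that $h\in\cH^S$ \emph{occurs} if $\psi_{S,h}$ is not identically zero. Apply Lemma~\ref{lem:patterns} to those $R_j$ with $j\in S$ that are affine in the signals, and allow all of $\cH$ for the others. If $|S|\le tn$, the number of occurring patterns is at most
\[
(16K^2)^{tn}\,(K+1)^{(c+q)n/K}\,(2B+2)^{n/\log^2n}.
\]
The last factor is $2^{o(n)}$. Choose first $K$ large and then $t>0$ small. For large $n$ we obtain
\begin{equation}\label{eq:few}
3^{|S|}\cdot\#\{h\in\cH^S:h\text{ occurs}\}\le2^{\eta n}\qquad\text{whenever }|S|\le tn.
\end{equation}
Some pattern always occurs, so also $3^{|S|}\le2^{\eta n}$.

\textbf{Step 4: Listing the patterns.} Fix $S$ with $|S|\le tn$. Call a pattern \emph{heavy} if some $x$ satisfies $\psi(R_j(x)/h_j)\ge\frac12$ for all its entries. Every prefix of a heavy pattern is heavy. For $l=0,\dots,|S|$ we build a list of patterns on the first $l$ elements of $S$ that contains every heavy pattern and only occurring patterns.

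Start with the empty pattern. To pass from $l-1$ to $l$, extend each listed pattern by each element of $\cH$. Estimate the block sums of the corresponding member of $\cB$ by Lemma~\ref{lem:sums}, and keep the extension if some estimate has real part greater than $3^{-l}/2$. The function is nonnegative, so a heavy pattern has a block sum of at least $3^{-l}$. A pattern that does not occur has all block sums zero. Since $2^{-\alpha n}<3^{-l}/2$, the new list is as required, unless an estimate fails.

Finally, add to the last list every pattern in $\cH^S$ obtained from a listed one by multiplying each entry by $\frac12$, $1$ or $2$. By \eqref{eq:few}, the enlarged list has at most $2^{\eta n}$ members. It contains every occurring pattern $h'$. To see this, take $x$ with $\psi_{S,h'}(x)>0$ and choose each $h_j$ so that $\psi(R_j(x)/h_j)\ge\frac12$. Then $h$ is heavy and $h'_j/h_j\in\{\frac12,1,2\}$. So \eqref{eq:unity} remains true when the sum is restricted to the enlarged list, and it then has size at most $2^{2\eta n}$.

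\textbf{Step 5: The reduction.} Given $f\in\Phi(i,1)$, apply Lemma~\ref{lem:degree} with $s=1$ and parameter $\min(\eta,t)/(c+q)$. This approximates $f$ by a combination, of size at most $2^{\eta n}$, of indicators $[y_S=a]$ with $|S|\le tn$. The error and the failure probability are at most $2^{-\gamma n}$ for a constant $\gamma>0$. Replace each indicator by the exact expression from Step 4. The result is a combination of members of $\cB$ of size at most $2^{3\eta n}\le2^{\varepsilon n}$.

If a list ever exceeds $2^{\eta n}$ members, stop and output zero. There are then at most $2^{2\eta n}\poly(n)$ calls to Lemma~\ref{lem:sums}. The total time is at most $q^n2^{-\alpha n/2}$, and the probability that any call fails is at most $2^{-n}$. Thus $\Phi(i,1)\preceq\cB\preceq\cM$.
\end{proof}

\paragraph{The Algorithm}
Lemma~\ref{lem:within} gives $\Phi(0,1)\preceq\cM$. If $\Phi(i-1,1)\preceq\cM$, then Lemmas~\ref{lem:compose} and~\ref{lem:within} give $\Phi(i-1,r)\preceq\cM$, and Lemma~\ref{lem:layer} gives $\Phi(i,1)\preceq\cM$. By induction, $\Phi(d,1)\preceq\cM$. We count as follows.
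\begin{enumerate}
\item \textbf{Initialize:} Reduce the weights as in Section~\ref{sec:networks}. For the output signal $y$, let $f=\e(y/2)=1-2y$, which lies in $\Phi(d,1)$.
\item \textbf{Sum over Blocks:} Estimate all block sums of $f$ by Lemma~\ref{lem:sums}, and round them to the nearest integers.
\item \textbf{Count:} A block with sum $T$ contains $(q^\ell-T)/2$ accepted inputs. Return the total over all blocks.
\end{enumerate}

\paragraph{Complexity Analysis}
The block sums are integers and the errors are less than $1/2$. The answer is therefore exact except with probability $2^{-n^2}$. We composed a constant number of reductions, so the constant $\alpha$ of Lemma~\ref{lem:sums} depends only on $q,c,d,r$. After the polynomial-time initialization, the algorithm takes time $q^n2^{-\alpha n}\poly(n)$. This proves Theorem~\ref{thm:main} with $\delta=\alpha/\log q$. \hfill$\square$

\subsection{Problem 2: Robustness under Non-Uniform Occlusion}

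\begin{definition}[Occlusion Counting]
Given a BNN $\Psi$, an image $I$ and a window size $w\times h$, compute for each window position the number of occluded images $I'$ with $\Psi(I')\ne\Psi(I)$. The network is robust on $I$ exactly when all these numbers are zero.
\end{definition}

\paragraph{Reduction Construction}
Fix a position, put $n=wh$, and let $x\in\Sigma^n$ be the contents of the window. The pixels outside it are absorbed into the biases. Since $x_j=\sum_{v\ne0}v\,[x_j=v]$, every hidden neuron of $\Psi$ becomes a linear neuron. For each class other than $\Psi(I)$, add a linear neuron that tests whether this class beats $\Psi(I)$ under the tie-breaking rule. Strict inequalities are handled by clearing denominators. The output neuron tests whether at least one of these comparisons succeeds.

\paragraph{Correctness and Complexity}
The output is $1$ exactly when the occlusion changes the label. The construction adds at most two layers and one neuron per class. Apply Theorem~\ref{thm:main} at each position, repeating and taking the majority answer to make the total error probability small.

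\begin{theorem}\label{thm:occlusion}
For all $q,c,d$ there is $\delta>0$ such that Occlusion Counting, and hence robustness under non-uniform occlusion, can be solved by a bounded-error randomized algorithm in time $q^{(1-\delta)wh}\poly(\text{input length})$ for BNNs with at most $d$ layers and at most $c\,wh$ non-input neurons.
\end{theorem}

\paragraph{Other Activations}
Theorem~\ref{thm:occlusion} also holds for quantized networks whose activations are monotone step functions with a constant number of values, since such an activation is an affine combination of a constant number of thresholds. For ReLU networks, use $\max(z,0)=z\,[z\ge0]$. By induction, a pre-activation in the $l$th layer after the input is a polynomial of degree at most $l$ in the input signals and the earlier signals $[z\ge0]$. The theorem therefore holds for constant-depth ReLU networks with $cn$ neurons in the first hidden layer and at most $n/\log^2n$ neurons after it. We do not know how to allow linear width in every ReLU layer, because Lemma~\ref{lem:patterns} applies only to affine functions.

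\subsection{Problem 3: MAX-$k$-SAT and Weighted Constraint Satisfaction}

\begin{definition}[Weighted MAX-$k$-CSP]
Given integer-valued functions $C_1,\dots,C_N$ of $x\in\Sigma^n$, each depending on at most $k$ coordinates and specified by a table of binary integers, maximize $W(x)=\sum_lC_l(x)$. Weighted MAX-$k$-SAT is the case in which $q=2$ and each $C_l$ is a weight times the truth value of a clause.
\end{definition}

\paragraph{Reduction Construction}
Since $[x_j=0]=1-\sum_{v\ne0}[x_j=v]$, each $C_l$ is an integer polynomial of degree at most $k$ in the signals of depth $0$. So is $W$. For an integer $T$, consider the network with the single neuron $[W-T\ge0]$.

\paragraph{Correctness and Complexity}
Theorem~\ref{thm:main}, with $c=d=1$ and $r=k$, counts the assignments of value at least $T$. Its constant $\delta$ does not depend on $N$ or on the weights. Binary search on $T$ finds the optimum and the number of optimal assignments with polynomially many calls, each amplified by repetition. To find an optimal assignment, maximize $q^nW(x)+\sum_jx_jq^{j-1}$ and read $x$ from the optimum modulo $q^n$.

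\begin{theorem}
For all $k\ge1$ and $q\ge2$ there is $\delta>0$ such that weighted MAX-$k$-CSP over a domain of size $q$ can be solved, and its optimal assignments counted, by a bounded-error randomized algorithm in time $q^{(1-\delta)n}\poly(\text{input length})$. In particular, for every $k$ there is $\varepsilon_k>0$ such that weighted MAX-$k$-SAT can be solved in randomized time $(2-\varepsilon_k)^n\poly(\text{input length})$.
\end{theorem}

\subsection{Example: One Cubic Neuron}

We illustrate the two main steps on four Boolean variables. The savings themselves appear only for large $n$.

\subsubsection{Setup}
The neuron $[3y_1y_2y_3-2y_2y_3y_4+y_4-1\ge0]$ equals $[R>0]$, where
\[
R=6y_1y_2y_3-4y_2y_3y_4+2y_4-1.
\]

\subsubsection{From the Neuron to Phases}
We have $[R>0]=\psi(R)+\psi(R/2)+\psi(R/4)+\psi(R/8)$. At $y=(1,1,1,0)$, for instance, $R=5$ and the four terms are $0,0,\frac34,\frac14$. By Step 2 of Lemma~\ref{lem:layer}, each term is an average of constant multiples of cubic phases $\e(\theta R)$.

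\subsubsection{From Cubic to Quadratic Phases}
Lemma~\ref{lem:degree} forms the four numbers
\[
u_1=\rho_1+y_1(6\theta y_2y_3),\quad u_2=\rho_2+y_2(-4\theta y_3y_4),\quad u_3=\rho_3,\quad u_4=\rho_4+y_4(2\theta).
\]
The phase $\e(\theta R)$ is a constant multiple of $\e(u_1+u_2+u_3+u_4)$, which is replaced by characters of small support. The frequency $\xi=(2,0,0,0)$, for example, contributes
\[
\e(2u_1)=\e(2\rho_1)\bigl([y_1=0]+[y_1=1]\,\e(12\theta y_2y_3)\bigr).
\]
Fixing the one variable in the support of $\xi$ has left phases of degree at most two.

\end{document}
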